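\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prb}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{re}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\TT}{{\mathbb T}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\liea}[1]{\mathfrak{#1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ED}{\operatorname{ED}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Vol}{\operatorname{Vol}}
\renewcommand{\O}{\mathrm{O}}

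\begin{document}

\title{Real critical points of the distance\\ to a compact matrix group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Euclidean distance degree $E$ of a matrix group bounds the number of
real critical points of the distance to a general data matrix. We
determine, up to a factor exponential in $d$, how far off this bound can
be for compact connected orthogonal matrix groups of dimension $d\geq 2$.
Some data matrix always has at least $(2d)^{-d/2}E$, and at least
$e^{-d/2}\sqrt{E}$, real critical points; and for each $d$ there is a
torus for which no general data matrix has more than $(26/d)^{d/2}E$.
In all large dimensions we also construct Newton polytopes for which
every real trigonometric polynomial misses Kouchnirenko's bound on
nondegenerate critical points by an exponential factor.
\end{abstract}

\maketitle

\section{Real and complex critical points}
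\label{sec:intro}

Let $V$ be a finite-dimensional real inner product space, give $\End(V)$
the Frobenius inner product $\la a,b\ra=\tr(a^tb)$, and let $G\subseteq
\GL(V)$ be a real algebraic group. Baaijens and Draisma \cite{BD} study
the element of $G$ nearest to a data matrix $u$ by means of the {\em
Euclidean distance degree} $\ED(G)$. This is the number of critical points
of $x\mapsto\|u-x\|^2$ on the complexification $G_\CC$, for general $u$
\cite{DHOST}. Only real critical points are candidates for the nearest
matrix, and we write $R(G)$ for the largest number of nondegenerate
critical points on $G$ itself, as $u$ ranges over all real matrices.
Nondegenerate critical points survive small perturbations of $u$. So
$R(G)$ is also the largest number of real critical points for general
real $u$, and $R(G)\leq\ED(G)$.

For the orthogonal and unitary groups, all critical points found in
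\cite{BD} are real. For a compact torus, the ED degree is bounded there by
the normalised volume of the convex hull of the weights. Over $\CC$ that
bound cannot be lowered (Proposition~\ref{prop:complex}), so any
improvement has to come from the real numbers. This leads to the
following question.

\begin{prb} \label{prb:main}
How much smaller than $\ED(G)$ can $R(G)$ be?
\end{prb}

Without compactness there is no limit, even in dimension one. The group
$\{\diag(t,t^k)\mid t\in\RR^*\}$ has ED degree $2k-1$, but its critical
equation has four terms, and hence at most six nonzero real roots. From
now on $G$ is a compact connected subgroup of $\O(V)$, and $d$ is its
dimension. Then $\|x\|$ is constant on $G$, and we are counting the
critical points of the matrix coefficient
\[ f_u(x):=\la u,x\ra. \]
For $d=1$ we have $R(G)=\ED(G)$, as is seen from $\cos kt$ with $k$ the
largest weight.

In Section~\ref{sec:lower} we prove two lower bounds that hold for all
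such groups with $d\geq2$, in all representations:
\begin{equation} \label{eq:intro}
R(G)\geq(2d)^{-d/2}\ED(G)\quad\text{and}\quad
R(G)\geq e^{-d/2}\sqrt{\ED(G)}.
\end{equation}
In Section~\ref{sec:tori} we construct tori showing that the first bound
has the right order. Together these results answer Problem~\ref{prb:main}
in the form
\[ (d/26)^{d/2}\ \leq\ \sup_{\dim G=d}\ \frac{\ED(G)}{R(G)}\ \leq\
(2d)^{d/2}\qquad(d\geq2). \]
The weights of those tori are sparse in their convex hull. In
Section~\ref{sec:polytope} we show that, in all large dimensions, a gap
exponential in $d$ occurs even for tori whose weights include every
lattice point of that convex hull. We do not know whether the square root
in \eqref{eq:intro} is optimal.

Earlier work gives several families in which the complex count is attained
over $\RR$. Kozhasov's spherical harmonics \cite{Koz} on $S^3$ realise the
ED degrees $4,40,156,400$ that are tabulated in \cite{BD} for irreducible
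representations of $\SO_3$. For the Kuramoto and power flow equations,
which are close to our equations for tori, the complex count is a
normalised volume \cite{CKL}. It is attained over $\RR$ for cycles
\cite{LZBL}, while experiments suggest a gap for four nodes \cite{MNMH}.
Arnold studied the critical points of trigonometric polynomials with a
prescribed Newton polygon \cite{Arn}, and Nicolaescu computed average
numbers of critical points on tori and spheres \cite{Nic}. Closest to
Section~\ref{sec:lower} is the work of Kazarnovskii, surveyed in
\cite{Kaz26}, who expresses the expected proportion of real common zeros
of $d$ random matrix coefficients as a ratio of two volumes. Our lower
bounds also compare an average with his degree formula. Square-root laws
for averages go back to Kostlan and to Shub and Smale \cite{SS}. The new
features here are lower bounds that are uniform in the group and the
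representation, and upper bounds that hold for every data matrix.

\section{Lower bounds for compact groups}
\label{sec:lower}

The critical equations $\la u,x\xi\ra=0$, with $\xi$ in the Lie algebra
$\liea g$, are linear in $x$. Hence, as observed in \cite{BD}, the ED
degree is at most the degree of the affine variety $G_\CC$. Our bounds
hold for this larger number. We write $\omega_d=\pi^{d/2}/\Gamma(d/2+1)$
for the volume of the unit ball in $\RR^d$.

\begin{thm} \label{thm:lower}
Let $G\subseteq\O(V)$ be a compact connected group of dimension $d\geq2$.
Then
\[ \ED(G)\leq\deg G_\CC\leq
\min\bigl\{(2d)^{d/2}R(G),\ e^dR(G)^2\bigr\}. \]
If $G$ is a torus, then moreover $\ED(G)\leq R(G)^{7/2}$.
\end{thm}

The last statement follows from the first, because a Morse function on a
torus has at least $2^d$ critical points and $e<2^{3/2}$. To prove the
first, we compare both $R(G)$ and $\deg G_\CC$ with the volume of $G$ in a
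well-chosen metric.

\subsection*{An invariant metric}
Split $V$ orthogonally into real irreducible representations $V_i$ of
dimensions $n_i$, and let $Q_i(\xi):=\|\xi|_{V_i}\|^2/n_i$. These are
invariant positive semidefinite quadratic forms on $\liea g$, and their sum
is definite. As in the theory of optimal designs \cite{KW}, choose
$c_i\geq0$ with $\sum c_i=1$ so that $Q:=\sum c_iQ_i$ has maximal
determinant. Then $Q$ is positive definite. We use it to identify $\liea g$
with $\liea g^*$ and to measure all lengths $|\cdot|$, inner products
$(\cdot,\cdot)$ and volumes in $\liea g$ and $G$.

Differentiating $\log\det((1-s)Q+sQ_i)$ at $s=0$ gives
$\tr(Q^{-1}Q_i)\leq d$. Let $\xi_1,\ldots,\xi_d$ be an orthonormal basis of
$\liea g$. The Casimir operator $-\sum_a\xi_a^2$ is symmetric and commutes
with $G$, so it acts on $V_i$ as a scalar, and taking traces shows that
this scalar is $\tr(Q^{-1}Q_i)$. Therefore
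\begin{equation} \label{eq:casimir}
\text{all eigenvalues of }\textstyle\sum_a\xi_a^t\xi_a\text{ on $V$ are at
most }d.
\end{equation}

\subsection*{Critical points and volume}
We claim that
\begin{equation} \label{eq:Rvol}
R(G)\geq\sqrt{d!/2}\;(4\pi)^{-d/2}\vol(G).
\end{equation}
This is an inequality between volume and total absolute curvature, of the
kind treated in \cite{BZ}. The map
$\Phi(x):=\bigoplus_i\sqrt{c_i/n_i}\;x|_{V_i}$ is an isometric immersion of
$G$ into the unit sphere of $\End(V)$, and linear functions pull back under
$\Phi$ to functions $f_u$. Take a standard Gaussian linear function. Its
pull-back is almost surely a Morse function. The area formula for the
normal bundle, as in \cite{CL}, shows that its expected number of critical
points is
\[ (2\pi)^{-d/2}\int_G\EE\,|\det A_\nu|\,dx, \]
where $\nu$ is a standard Gaussian normal vector at $\Phi(x)$ and $A_\nu$
is the second fundamental form in the direction $\nu$. Write
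$\nu=s\Phi(x)+\nu'$ with $\nu'\perp\Phi(x)$. Then $A_\nu=A_{\nu'}-sI$. So
for fixed $\nu'$ we have $|\det A_\nu|=|q(s)|$, where $q$ is monic of
degree $d$ and $s$ is a standard Gaussian.

The Hermite polynomial $H_d$ satisfies
$|H_d(s)|e^{-s^2/2}\leq\sqrt{2^dd!}$ on $\RR$ \cite{Ind}. By its
orthogonality to polynomials of lower degree,
\[ \sqrt\pi\,d!=\int_\RR q(s)H_d(s)e^{-s^2}ds\leq
\sqrt{2^dd!}\,\sqrt{2\pi}\;\EE|q(s)|. \]
Thus $\EE|q(s)|\geq2^{-d/2}\sqrt{d!/2}$. Since the maximum is at least the
mean, \eqref{eq:Rvol} follows.

\subsection*{Degree and volume}
Fix a maximal torus $T$ with Lie algebra $\liea t$, Weyl group $W$ and a
set of positive roots with half-sum $\rho$. A character
$\exp\xi\mapsto e^{i(\chi,\xi)}$ is identified with $\chi\in\liea t$. Let
$dy$ be the Lebesgue measure on $\liea t$ for which the character lattice
has covolume one, and set $P(y):=\prod_{\alpha>0}(y,\alpha)/(\rho,\alpha)$.
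The convex hull $\Delta$ of the weights of $V_\CC$ is centrally symmetric,
and Kazarnovskii's formula \cite{Kaz87}, \cite[Theorem 8]{DK} reads
\[ \deg G_\CC=\frac{d!}{|W|}\int_\Delta P^2\,dy. \]
For a $W$-stable compact set $S\subseteq\liea t$, let
$\widehat S\subseteq\liea g$ be the union of the adjoint orbits that meet
$S$. By Weyl's integration formula, $\vol(\widehat S)$ is
$\vol(G/T)/|W|$ times the Euclidean integral of
$\prod_{\alpha>0}(y,\alpha)^2$ over $S$. Furthermore,
$\vol(G/T)=\prod_{\alpha>0}2\pi/(\rho,\alpha)$ \cite[Chapter 7]{BGV}, and
$dy$ is $\vol(T)/(2\pi)^{\dim T}$ times the Euclidean measure. Combining
these facts gives
\begin{equation} \label{eq:weyl}
\frac1{|W|}\int_SP^2\,dy=(2\pi)^{-d}\vol(G)\vol(\widehat S).
\end{equation}

Let $K\subseteq\liea g$ be the set of elements whose operator norm on $V$
is at most $1$, and let $K^\circ$ be its polar body. Take a unit vector
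$v\in V_\CC$ of weight $\chi$, and let $h$ be the Hermitian extension of the
inner product on $V$. The functional $\xi\mapsto\operatorname{Im}h(\xi v,v)$ is
$T$-invariant and agrees with $\chi$ on $\liea t$, so it equals
$(\chi,\cdot)$ on $\liea g$. It is at most $1$ on $K$, so
$\chi\in K^\circ$. As $K^\circ$ is convex and invariant, it contains
$\widehat\Delta$. Hence
\begin{equation} \label{eq:degvol}
\deg G_\CC\leq d!\,(2\pi)^{-d}\vol(G)\vol(K^\circ).
\end{equation}

Every unit vector of $\liea g$ belongs to an orthonormal basis, so by
\eqref{eq:casimir} its operator norm is at most $\sqrt d$. Thus $K^\circ$
lies in the ball of radius $\sqrt d$. Dividing \eqref{eq:degvol} by
\eqref{eq:Rvol} and using the duplication formula, we find
\[ \frac{\deg G_\CC}{R(G)}\leq\frac{\sqrt{2\,d!}\;d^{d/2}}{\Gamma(d/2+1)}
=(2d)^{d/2}\left(\frac{2\,\Gamma((d+1)/2)}{\sqrt\pi\,\Gamma(d/2+1)}
\right)^{1/2}. \]
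The last factor decreases with $d$ and equals $1$ for $d=2$. This proves the
linear bound in Theorem~\ref{thm:lower}.

\subsection*{The square root}
So far we have not used that the weights are lattice points. Let
\[ C:=\{y\in\liea t\mid(y,\chi)\leq|\chi|^2/2\text{ for all characters
$\chi$ of }T\} \]
be the Voronoi cell of the character lattice. It is $W$-stable and has
$dy$-measure one. For $y\in C$ and a positive root $\alpha$ we have
$|(y,\alpha)|\leq|\alpha|^2/2\leq(\rho,\alpha)$, so $\rho+y$ is dominant.

Let $\chi$ be a weight of an irreducible summand of $V_\CC$ with highest
weight $\lambda$. The Casimir operator acts on this summand as
$|\lambda|^2+2(\lambda,\rho)$. So for $y\in C$, \eqref{eq:casimir} gives
\[ (\chi,\rho+y)\leq(\lambda,\rho+y)\leq(\lambda,\rho)+|\lambda|^2/2
\leq d/2. \]
The same holds for the weight $-\chi$, so $\rho+y$ has operator norm at
most $d/2$. With $S:=W(\rho+C)$, this says that
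$(2/d)\widehat S\subseteq K$.

The polynomial $z\mapsto\int_CP(z+y)\,dy$ is skew under $W$, hence
divisible by $P$, and it has the same top-degree part as $P$. So it equals
$P$, and its value at $\rho$ is $1$. The $W$-translates of $\rho+C$ lie in
different closed chambers, and by Cauchy--Schwarz
\[ \frac1{|W|}\int_SP^2\,dy=\int_CP(\rho+y)^2\,dy\geq1. \]
By \eqref{eq:weyl} we conclude that $\vol(K)\geq(4\pi/d)^d/\vol(G)$.

Now apply the Blaschke--Santal\'o inequality
$\vol(K)\vol(K^\circ)\leq\omega_d^2$, valid for every centrally symmetric
convex body \cite{Sch}. Then \eqref{eq:degvol} becomes
\[ \deg G_\CC\leq d!\,\omega_d^2\,\bigl(d/(8\pi^2)\bigr)^d\vol(G)^2. \]
Dividing by the square of \eqref{eq:Rvol}, and using
$\Gamma(d/2+1)^2\geq\pi d\,(d/2e)^d$, we obtain
\[ \frac{\deg G_\CC}{R(G)^2}\leq\frac{2\,(d/2)^d}{\Gamma(d/2+1)^2}
\leq\frac{2e^d}{\pi d}\leq e^d. \]
This completes the proof of Theorem~\ref{thm:lower}.

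The square-root bound has content once $\ED(G)>e^d$, and it is the better of
the two bounds as long as $\ED(G)<(2d/e)^d$.

\begin{prb}
Is there an absolute constant $k$ such that $\ED(G)\leq R(G)^k$ for all
compact connected groups $G\subseteq\O(V)$?
\end{prb}

\section{Tori with few real critical points}
\label{sec:tori}

Write $\TT:=\RR/2\pi\ZZ$. Let $X$ be an integer $m\times N$ matrix whose
columns $\chi_1,\ldots,\chi_N$ generate $\ZZ^m$. Let $t\in\TT^m$ act on
$(\RR^2)^N$ by rotating the $j$-th plane through the angle $\chi_j\cdot t$,
and let $G_X$ be the resulting group. Up to a trivial summand of $V$, every
compact torus in $\O(V)$ is of this form. The functions $f_u$ are precisely
the trigonometric polynomials
\begin{equation} \label{eq:trig}
f(t)=\sum_{j=1}^Na_j\cos(\chi_j\cdot t+\varphi_j),
\end{equation}
with arbitrary {\em amplitudes} $a_j\geq0$ and {\em phases}
$\varphi_j\in\TT$. Let $\Delta$ be the convex hull of the $\pm\chi_j$, and
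let $\Vol(\Delta):=m!\vol(\Delta)$ be its normalised volume. For
$I\subseteq\{1,\ldots,N\}$ with $|I|=m$, let $X_I$ be the submatrix with
columns in $I$, and set $D(X):=\max_I|\det X_I|$.

The following answers a question in \cite{BD}. It is a standard consequence
of the theorems of Kouchnirenko \cite{Kou} and Bernstein \cite{Ber}, and we
claim no novelty for it.

\begin{prop} \label{prop:complex}
We have $\ED(G_X)=\Vol(\Delta)$.
\end{prop}

Indeed, the critical equations are $\sum_\chi c_\chi z^\chi\chi=0$ for
$z\in(\CC^*)^m$, where $\chi$ runs over the weights and the $c_\chi$ are
general. By \cite[Theorem B]{Ber} it suffices to see that no subsum over a
proper face $F$ of $\Delta$ vanishes on $(\CC^*)^m$. Since $0$ is interior
to $\Delta$, some linear form is identically $1$ on $F$. A zero of the
subsum is therefore a point where $\sum_{\chi\in F}c_\chi z^\chi$ vanishes
along with all its derivatives. For general coefficients, Bertini's theorem
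rules this out.

Over the real numbers the count can be far smaller.

\begin{thm} \label{thm:tori}
For every $m\geq2$ there is a compact torus $G$ of dimension $m$, preserving
the inner product, with $\ED(G)\geq(m/26)^{m/2}R(G)$.
\end{thm}

We first show that the mean number of critical points over the phases is
controlled by $D(X)$, whatever the amplitudes. We then show that, for
suitable $X$, no choice of phases does much better than the mean.

\subsection*{Averaging over the phases}
Call $v_1,\ldots,v_N\in\RR^m$ {\em admissible} if $0$ is a regular value of
the map $\theta\mapsto\sum_jv_j\sin\theta_j$ on $\TT^N$. Its zero set $Z$ is
then a compact manifold of dimension $N-m$. Let $\mu$ be $(2\pi)^{m-N}$ times
the Riemannian measure on $Z$. For $\theta\in Z$, let $M$ be the matrix with
columns $v_j\cos\theta_j$, and put
\[ \pi_I(\theta):=\frac{\det M_I}{\sqrt{\det MM^t}},
\qquad\text{so that}\quad\sum_I\pi_I^2=1. \]

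Let $Y$ be any integer $m\times N$ matrix, with columns $\eta_j$. The
solutions $t\in\TT^m$ of
\begin{equation} \label{eq:system}
\sum_jv_j\sin(\eta_j\cdot t+\varphi_j)=0
\end{equation}
correspond to the preimages of $\varphi$ under the map $Z\times\TT^m\to\TT^N$,
$(\theta,t)\mapsto\theta-Y^tt$. The rows of $M$ span the normal space to $Z$,
so the Jacobian of this map is
$|\det MY^t|/\sqrt{\det MM^t}=|\sum_I\pi_I\det Y_I|$. The isometry
$\theta_j\mapsto\pi-\theta_j$ preserves $Z$ and changes the sign of the $j$-th
column of $M$. So, by the area formula, the mean over $\varphi\in\TT^N$ of the
number of solutions of \eqref{eq:system} equals
\begin{equation} \label{eq:mean}
\int_Z\EE\,\Bigl|\sum_I\epsilon_I\pi_I\det Y_I\Bigr|\,d\mu.
\end{equation}
Here $\epsilon_1,\ldots,\epsilon_N$ are independent uniform signs and
$\epsilon_I:=\prod_{j\in I}\epsilon_j$. By Sard's theorem, all solutions are
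nondegenerate for almost all $\varphi$.

\begin{prop} \label{prop:area}
For all $N$ and all admissible $v_1,\ldots,v_N\in\RR^m$ we have
\[ \mu(Z)\leq(2\sqrt2)^mm^m/m!\leq(2\sqrt2\,e)^m. \]
\end{prop}

For the proof, take a map $\sigma:\{1,\ldots,N\}\to\{1,\ldots,m\}$ and let
$\eta_j$ be the standard basis vector $e_{\sigma(j)}$. Then \eqref{eq:system}
consists of $m$ linear equations in the $\cos t_i$ and $\sin t_i$. By
B\'ezout's theorem on a product of $m$ circles, it has at most $2^m$
nondegenerate solutions.

Let $\mathcal I_\sigma$ be the family of $m$-sets on which $\sigma$ is
bijective. Then $\det Y_I=\pm1$ for $I\in\mathcal I_\sigma$, and $\det Y_I=0$
otherwise. So the sum in \eqref{eq:mean} is multilinear in $m$ disjoint groups
of signs, one for each fibre of $\sigma$. Khinchin's inequality with Szarek's
constant \cite{Sza} says that
$\EE|\sum\epsilon_js_j|\geq2^{-1/2}(\sum s_j^2)^{1/2}$. Apply it to one group at
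a time, using $\EE(\sum S_j^2)^{1/2}\geq(\sum(\EE|S_j|)^2)^{1/2}$ in between.
This gives
\[ 2^m\geq2^{-m/2}\int_Z\Bigl(\sum_{I\in\mathcal I_\sigma}\pi_I^2\Bigr)^{1/2}d\mu
\geq2^{-m/2}\int_Z\sum_{I\in\mathcal I_\sigma}\pi_I^2\,d\mu. \]
Each $I$ belongs to $\mathcal I_\sigma$ for a fraction $m!/m^m$ of all maps
$\sigma$. Averaging over $\sigma$ proves the proposition.

The critical equations of \eqref{eq:trig} are \eqref{eq:system} with $Y=X$ and
$v_j=a_j\chi_j$. We call $a\in\RR_{>0}^N$ admissible if these $v_j$ are. This
excludes only a subset of finitely many hyperplanes. Indeed, at a singular
point of $Z$ the $\chi_j$ with $\cos\theta_j\neq0$ lie in one of the finitely
many hyperplanes $w^\perp$ spanned by columns of $X$, and then
$\sum_j\pm a_j(\chi_j\cdot w)=0$.

Let $n_a(\varphi)$ be the number of critical points of \eqref{eq:trig}, and
$\bar n_a$ its mean over $\varphi$. The $\epsilon_I$ are orthonormal, so the
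integrand in \eqref{eq:mean} is at most
$(\sum_I\pi_I^2\det(X_I)^2)^{1/2}\leq D(X)$. Hence for all admissible $a$
\begin{equation} \label{eq:meanbound}
\bar n_a\leq\frac{(2\sqrt2\,m)^m}{m!}\,D(X).
\end{equation}

\subsection*{From the mean to the maximum}
Assume that $r:=N-m\geq1$. Let $B$ be an $r\times N$ matrix whose rows form a
basis of the lattice of integer relations among the $\chi_j$. By Gale duality,
$|\det X_I|=|\det B_{I^c}|$, where $I^c$ is the complement of $I$.

\begin{prop} \label{prop:max}
Suppose that all rows of $B$ have $\ell_1$-norm at most $L$, and that
$\bar n_a\leq A$ for a dense set of admissible amplitudes $a$. Then
\[ R(G_X)\leq A+rm\,2^NL^{r-1}. \]
\end{prop}

The proof is a Rolle-type argument in the spirit of \cite{Kho}. Fix an
admissible $a$. The homomorphism $\TT^N\to\TT^r$, $\theta\mapsto B\theta$ is
onto, and its kernel is the subtorus $X^t\TT^m\cong\TT^m$. It restricts to a
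real analytic map $\beta:Z\to\TT^r$ between compact manifolds of dimension $r$.
With $n(y):=|\beta^{-1}(y)|$ we have $n_a(\varphi)=n(B\varphi)$. The critical
points of $\beta$ are the zeros on $Z$ of the Hessian determinant
\[ H(\theta):=\det\sum_ja_j\cos\theta_j\;\chi_j\chi_j^t. \]

Let $y,y'$ be regular values of $\beta$ that differ only in the $i$-th
coordinate. Assume that their remaining coordinates form a regular value of
$(\beta_k)_{k\neq i}$, and let $\Gamma\subseteq Z$ be its preimage. This is a
compact smooth analytic curve. The critical points of $\beta_i|_\Gamma$ are the
zeros of $H$ on $\Gamma$. Discard the components of $\Gamma$ on which $\beta_i$
is constant; they contain no preimage of $y$ or $y'$.

Each remaining zero of $H$ is an isolated solution in $(\CC^*)^N$ of $N$ Laurent
equations in the variables $e^{i\theta_j}$: the $m$ equations of $Z$, the $r-1$
binomials that cut out $\Gamma$, and $H=0$. Indeed, the first $N-1$ equations
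define a smooth complex curve near this point, on which $H$ does not vanish
identically. Let $\Diamond$ be the convex hull of the $\pm e_j$ in $\RR^N$, so
that $\Vol(\Diamond)=2^N$. The Newton polytopes of the three kinds of equations
lie in $\Diamond$, $L\Diamond$ and $m\Diamond$, respectively. By Bernstein's
bound on isolated solutions \cite{Ber}, there are at most $m\,2^NL^{r-1}$ such
zeros.

Removing these zeros leaves equally many arcs, and possibly some circles. On
each of them $\beta_i$ is strictly monotone. The numbers of preimages of $y$ and
$y'$ are equal on a circle, and differ by at most one on an arc. So
$|n(y)-n(y')|\leq m\,2^NL^{r-1}$.

By the theorems of Sard and Fubini, almost every pair $(y,y')\in\TT^r\times\TT^r$
is joined by $r$ steps of this kind, one for each coordinate. Averaging over $y'$
gives $n_a(\varphi)\leq\bar n_a+rm\,2^NL^{r-1}$ for almost all $\varphi$. Finally,
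the set of $(a,\varphi)$ with $R(G_X)$ nondegenerate critical points is open and
nonempty. This proves the proposition.

\subsection*{The construction}
We can now prove Theorem~\ref{thm:tori}. Let $\delta>0$. Choose $N>m$ rational
points $w_1,\ldots,w_N$ in the unit ball of $\RR^m$ such that the convex hull of
the $\pm w_j$ has volume greater than $(1-\delta)\omega_m$, and number them so
that the last $m$ are linearly independent. By Hadamard's inequality, the ratio
$\Vol(\Delta)/D$ for this configuration exceeds $(1-\delta)\,m!\,\omega_m$. This
ratio is invariant under $\GL_m(\RR)$, so it is a continuous function of the space
of real linear relations among the points.

That space is the row space of a rational matrix $[\,I_r\mid U\,]$. Let $q$ be a
common denominator of the entries of $U$. For a positive multiple $k$ of $q^2$ put
\[ B_k:=k\,[\,I_r\mid U\,]+E, \]
where $E$ has ones in the positions $(i,i+1)$, $1\leq i\leq r$, and zeros
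elsewhere. The minor of $B_k$ on the columns $1,\ldots,r$ is $k^r$. The minor on
the columns $2,\ldots,r+1$ is $1$ modulo $k/q$, and every prime factor of $k$
divides $k/q$. So these two minors are coprime, and the quotient of $\ZZ^N$ by the
rows of $B_k$ is isomorphic to $\ZZ^m$. Let $X_k$ be the matrix of the quotient map,
and $G_k$ the corresponding torus.

Now let $k\to\infty$, with $N$ fixed. We have $D(X_k)\geq k^r$, whereas the error
term in Proposition~\ref{prop:max} is $O(k^{r-1})$. By \eqref{eq:meanbound},
\[ R(G_k)\leq(1+o(1))\,\frac{(2\sqrt2\,m)^m}{m!}\,D(X_k). \]
The row space of $B_k$ converges to that of $[\,I_r\mid U\,]$. So by
Proposition~\ref{prop:complex} we have $\ED(G_k)\geq(1-\delta)\,m!\,\omega_mD(X_k)$
for large $k$. Hence
\[ \liminf_{k\to\infty}\frac{\ED(G_k)}{R(G_k)}\geq
(1-\delta)\frac{(m!)^2\,\omega_m}{(2\sqrt2\,m)^m}\geq
(1-\delta)\Bigl(\frac{\pi m}{4e^3}\Bigr)^{m/2}. \]
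In the last step we have used $m!\geq\sqrt{2\pi m}\,(m/e)^m$ and
$\Gamma(x+1)\leq e\sqrt x\,(x/e)^x$ for $x=m/2\geq1$. Since $4e^3/\pi<26$, the
theorem follows on taking $\delta$ small.

\begin{re}
Take the weights $\{-1,0,1\}^m$. Then $\ED(G)=2^mm!$ and $D\leq m^{m/2}$, so
\eqref{eq:meanbound} gives $\bar n_a\leq9^m\sqrt{\ED(G)}$ for all admissible $a$.
Thus the square root in Theorem~\ref{thm:lower} cannot be replaced by a higher power
through any argument that averages over independent uniform phases, as ours does.
This does not settle the question for the maximum.
\end{re}

\begin{prb}
Are there constants $c>0$ and $\alpha>1/2$ such that $R(G)\geq c^m\ED(G)^\alpha$ for
all compact tori $G\subseteq\O(V)$ of all dimensions $m$?
\end{prb}

\section{Polynomials with a given Newton polytope}
\label{sec:polytope}

In the construction above most lattice points of $\Delta$ are not weights, and one
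might suspect that this is the only reason for the gap. It is not.

\begin{thm} \label{thm:polytope}
There are $\delta>0$ and $m_0$ such that for every $m\geq m_0$ there is a centrally
symmetric $m$-dimensional lattice polytope $\Delta\subseteq\RR^m$ with the following
property. Every real trigonometric polynomial with frequencies in $\Delta\cap\ZZ^m$
has at most $(1-\delta)^m\Vol(\Delta)$ nondegenerate critical points on $\TT^m$.
\end{thm}

The polytopes are built from the following tori. Fix $p\geq2$, and let $\ell$ satisfy
$2^\ell\geq p$. Let $\kappa\in\ZZ^k$, with $k=5(\ell+1)$, be a vector in which each of
$1,2,4,\ldots,2^\ell$ occurs five times. With $N=pk$, define
\[ G:=\{(\theta_1,\ldots,\theta_p)\in(\TT^k)^p\mid
\kappa\cdot\theta_1=\cdots=\kappa\cdot\theta_p\}\subseteq\SO_2^N. \]
The lattice of relations is
$\Lambda=\{(s_1\kappa,\ldots,s_p\kappa)\mid s\in\ZZ^p,\ \sum s_j=0\}$. It is primitive,
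because $\kappa$ has an entry $1$. So $G$ is a torus, and $r=p-1$. Its polytope $\Delta$
is the image of $\Diamond$ in $\RR^N/\Lambda_\RR$, with lattice $\ZZ^N/\Lambda$. We
write $\chi_{ji}$ for the image of the basis vector $e_{ji}$, and take for $B$ the
matrix of $\theta\mapsto(\kappa\cdot\theta_j-\kappa\cdot\theta_p)_{j<p}$.

Both counts will be expressed in terms of the random variables
\[ g_j:=\kappa\cdot\epsilon_j\quad\text{and}\quad A_j:=\prod_{i\neq j}|g_i|, \]
where $\epsilon_1,\ldots,\epsilon_p\in\{\pm1\}^k$ are independent and uniform.

\subsection*{Lattice points}
We claim that the only lattice points of $\Delta$ are $0$ and the $\pm\chi_{ji}$.
Suppose that $z\in\ZZ^N$ has $\ell_1$-distance at most $1$ from
$(s_1\kappa,\ldots,s_p\kappa)$, where $s\in\RR^p$ and $\sum s_j=0$. If some $s_j$ had
distance at least $2^{-\ell-2}$ from $\ZZ$, then one of $s_j,2s_j,\ldots,2^\ell s_j$
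would have distance at least $1/4$ from $\ZZ$. Its five occurrences would contribute
more than $1$.

So each $s_j$ is at distance less than $2^{-\ell-2}$ from an integer, and these
integers sum to zero because $2^\ell\geq p$. After subtracting an element of $\Lambda$,
we may assume that all entries of all $s_j\kappa$ are less than $1/4$ in absolute value.
Then $z$ is $0$ or some $\pm e_{ji}$, as claimed.

Moreover, $\chi_{ji}$ is not interior to $\Delta$. For if $\kappa_{i'}=\kappa_i$ with
$i'\neq i$, then the coordinates $(j,i)$ and $(j,i')$ agree on $\Lambda_\RR$, so $e_{ji}$
has $\ell_1$-distance at least $1$ from $\Lambda_\RR$.

\subsection*{The complex count}
Next we show that
\begin{equation} \label{eq:vol}
\Vol(\Delta)\geq2^{N-p+1}\,\EE\max_jA_j.
\end{equation}
Replace the $p$ copies of $\kappa$ by nearby real vectors $\kappa^1,\ldots,\kappa^p$, and
normalise volume on the quotient space by $|\det X_I|=|\det B_{I^c}|$. Both sides of
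\eqref{eq:vol} vary continuously. So we may assume that the $|g_j|$ are always nonzero and
pairwise distinct.

Choose an index $j_0$ and a vertex $y_{j_0}$ of the cube $[-1,1]^k$, and put
$g:=\kappa^{j_0}\cdot y_{j_0}$. For each $j\neq j_0$ choose an edge of the cube, say in
direction $i_j$, that contains a point $y_j$ with $\kappa^j\cdot y_j=g$. This point is
interior to the edge. The vector $y=(y_1,\ldots,y_p)$ is orthogonal to the rows of $B$, so it
defines a linear form on the quotient. This form is at most $1$ on $\Delta$, and it equals $1$
on precisely $N-p+1$ of the points $\pm\chi_{ji}$. Together with $0$, these points span a
simplex of normalised volume $\prod_{j\neq j_0}\kappa^j_{i_j}$. Different choices give
different facets of $\Delta$, and hence simplices with disjoint interiors.

For fixed $j$, the sum of $\kappa^j_{i_j}$ over all edges that cross the level $g$ is
\[ \sum_{\epsilon:\ \kappa^j\cdot\epsilon>g}\kappa^j\cdot\epsilon
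=2^{k-1}\,\EE\bigl[\,|g_j|\,\one_{|g_j|>|g|}\bigr]. \]
Indeed, on expanding the left-hand side, the contributions of an edge with both ends above the
level cancel. The equality follows from the symmetry of $g_j$. Multiplying over $j\neq j_0$ and
summing over $y_{j_0}$, we get $2^{N-p+1}$ times the expectation of $A_{j_0}$ on the event that
$|g_{j_0}|$ is the smallest of the $|g_j|$. Summing over $j_0$ gives \eqref{eq:vol}.

\subsection*{The real count}
In the mean number of real critical points, the maximum in \eqref{eq:vol} is replaced by a
quadratic mean. More precisely, for general amplitudes,
\begin{equation} \label{eq:rms}
\bar n_a\leq\sqrt2\cdot2^{N-p+1}\,\EE\Bigl(\frac1p\sum_jA_j^2\Bigr)^{1/2}.
\end{equation}
To see this, put $b_{ji}:=a_{ji}/\kappa_i$ and $\alpha_j:=\min_ib_{ji}$. A point $\theta$ lies on
$Z$ if and only if $(a_{ji}\sin\theta_{ji})\in\Lambda_\RR$. This means that
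$b_{ji}\sin\theta_{ji}=\lambda_j$ for some $\lambda\in\RR^p$ with $\sum\lambda_j=0$. So, up to a
set of lower dimension, $Z$ consists of $2^N$ copies of
\[ \Omega:=\{\lambda\in\RR^p\mid\textstyle\sum\lambda_j=0,\ |\lambda_j|<\alpha_j\text{ for all }j\}, \]
indexed by the signs $\epsilon_{ji}$ of the $\cos\theta_{ji}$. On each copy, the derivative of
$\kappa\cdot\theta_j$ with respect to $\lambda_j$ is
\[ \tau_j:=\sum_i\epsilon_{ji}\kappa_i(b_{ji}^2-\lambda_j^2)^{-1/2}. \]
In the coordinates $\lambda_1,\ldots,\lambda_{p-1}$, the Jacobian matrix of $\beta$ has entries
$\delta_{ij}\tau_j+\tau_p$. By the area formula,
\[ \bar n_a=2^N(2\pi)^{1-p}\int_\Omega\EE\,\Bigl|\sum_j\prod_{i\neq j}\tau_i\Bigr|\,d\lambda. \]

The integrand is an even convex function of each single coefficient
$(b_{ji}^2-\lambda_j^2)^{-1/2}$. It therefore does not decrease when we replace all $b_{ji}$ by
$\alpha_j$. After this replacement $\tau_j=g_jw_j$, where $w_j:=(\alpha_j^2-\lambda_j^2)^{-1/2}$.
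Put
\[ J:=\Bigl(\sum_j\prod_{i\neq j}w_i^2\Bigr)^{1/2}\quad\text{and}\quad
q_j:=J^{-2}\prod_{i\neq j}w_i^2. \]
Averaging first over the independent signs of the $g_j$, we bound the integrand by
$J\cdot\EE(\sum_jq_jA_j^2)^{1/2}$. This expectation is a concave symmetric function of the
probability vector $q$, so it is largest when all $q_j$ equal $1/p$.

Finally, $J\,d\lambda$ is the area element of the hypersurface $\sum_j\alpha_j\sin\psi_j=0$ in
$\TT^p$, which consists of $2^p$ copies of $\Omega$ up to a null set. For general $a$ the numbers
$\alpha_j$ are admissible, and Proposition~\ref{prop:area} with $m=1$ gives
$2^p\int_\Omega J\,d\lambda\leq2\sqrt2\,(2\pi)^{p-1}$. This proves \eqref{eq:rms}.

\subsection*{Comparing the two counts}
Let $\ell\to\infty$, with $p$ fixed. The variables $2^{-\ell}g_j$ are uniformly bounded. They
converge in distribution to independent copies of $\gamma$, a sum of five independent uniform
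variables on $[-2,2]$. So the right-hand side of \eqref{eq:vol} has order $2^N2^{\ell(p-1)}$. The
error term in Proposition~\ref{prop:max} is $O(\ell\,2^N2^{\ell(p-2)})$, which is negligible in
comparison.

Reweight the distribution of $\gamma$ by the density $|\gamma|/\EE|\gamma|$, and let
$\zeta_1,\ldots,\zeta_p$ be independent copies of $1/|\gamma|$ under the new distribution. Since
$A_j=|g_1\cdots g_p|/|g_j|$ in the limit, \eqref{eq:vol} and \eqref{eq:rms} yield
\[ \limsup_{\ell\to\infty}\frac{R(G)}{\Vol(\Delta)}\leq
\sqrt2\;\frac{\EE\bigl(\frac1p\sum_j\zeta_j^2\bigr)^{1/2}}{\EE\max_j\zeta_j}. \]
The density of $\gamma$ is continuous and positive on $[-1,1]$. So for $s\geq1$ the probability
that $\zeta_j>s$ lies between two positive constant multiples of $s^{-2}$. Hence the denominator is
at least a constant times $\sqrt p$. Splitting each $\zeta_j$ at $\sqrt p$, we bound the numerator by
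\[ \bigl(\EE[\zeta_1^2\one_{\zeta_1\leq\sqrt p}]\bigr)^{1/2}
+\sqrt p\;\EE[\zeta_1\one_{\zeta_1>\sqrt p}]=O\bigl(\sqrt{\log p}\bigr). \]
We may therefore fix $p$ and $\ell$ such that $R(G)\leq\frac12\Vol(\Delta)$. Let $m_0$ be the
dimension of this torus.

For $m\geq m_0$, take the block-diagonal product of $\lfloor m/m_0\rfloor$ copies of $G$ and enough
copies of $\SO_2$ to reach dimension $m$. The functions $f_u$ on the product are sums of functions
on the factors, so both $R$ and $\ED$ are multiplicative. The polytope of the product is the unit
ball of the sum of the norms defined by the polytopes of the factors. In each factor, every nonzero
lattice point has norm at least $1$. So the nonzero lattice points of the new polytope are again all
weights, and every real trigonometric polynomial with frequencies in it is an $f_u$ plus a constant.
Since $\lfloor m/m_0\rfloor\geq m/(2m_0)$, Theorem~\ref{thm:polytope} follows with
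$1-\delta=2^{-1/(2m_0)}$.

Theorem~\ref{thm:tori} gives tori with $R(G)<\ED(G)$ in every dimension $m\geq27$, and there are
none in dimension one.

\begin{prb}
What is the smallest dimension of a compact torus $G\subseteq\O(V)$ with $R(G)<\ED(G)$? What is it
if every lattice point of $\Delta$ is required to be a weight?
\end{prb}

\begin{thebibliography}{DHOST16}

\bibitem[Arn07]{Arn}
V.I. Arnold.
\newblock Topological classification of trigonometric polynomials related to the affine Coxeter
group $\tilde A_2$.
\newblock {\em Proc. Steklov Inst. Math.}, 258:3--12, 2007.

\bibitem[BD15]{BD}
J.A. Baaijens and J.~Draisma.
\newblock Euclidean distance degrees of real algebraic groups.
\newblock {\em Linear Algebra Appl.}, 467:174--187, 2015. arXiv:1405.0422.

\bibitem[Ber75]{Ber}
D.N. Bernstein.
\newblock The number of roots of a system of equations.
\newblock {\em Funct. Anal. Appl.}, 9:183--185, 1975.

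\bibitem[BGV92]{BGV}
N.~Berline, E.~Getzler, and M.~Vergne.
\newblock {\em Heat Kernels and Dirac Operators}.
\newblock Springer, 1992.

\bibitem[BZ88]{BZ}
Yu.D. Burago and V.A. Zalgaller.
\newblock {\em Geometric Inequalities}.
\newblock Springer, 1988.

\bibitem[CKL22]{CKL}
T.~Chen, E.~Korchevskaia, and J.~Lindberg.
\newblock On the typical and atypical solutions to the Kuramoto equations.
\newblock 2022. arXiv:2210.00784.

\bibitem[CL57]{CL}
S.-S. Chern and R.K. Lashof.
\newblock On the total curvature of immersed manifolds.
\newblock {\em Amer. J. Math.}, 79:306--318, 1957.

\bibitem[DHOST16]{DHOST}
J.~Draisma, E.~Horobe\c t, G.~Ottaviani, B.~Sturmfels, and R.R. Thomas.
\newblock The Euclidean distance degree of an algebraic variety.
\newblock {\em Found. Comput. Math.}, 16:99--149, 2016.

\bibitem[DK95]{DK}
H.~Derksen and H.~Kraft.
\newblock Constructive invariant theory.
\newblock In {\em Alg\`ebre non commutative, groupes quantiques et invariants (Reims, 1995)},
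pages 221--244. Soci\'et\'e Math\'ematique de France.

\bibitem[Ind61]{Ind}
J.~Indritz.
\newblock An inequality for Hermite polynomials.
\newblock {\em Proc. Amer. Math. Soc.}, 12:981--983, 1961.

\bibitem[Kaz87]{Kaz87}
B.Ya. Kazarnovskii.
\newblock Newton polyhedra and Bezout's formula for matrix functions of finite-dimensional
representations.
\newblock {\em Funktsional. Anal. i Prilozhen.}, 21(4):73--74, 1987.

\bibitem[Kaz26]{Kaz26}
B.Ya. Kazarnovskii.
\newblock Around the `Fundamental Theorem of Algebra' (extended version).
\newblock 2026. arXiv:2601.01458.

\bibitem[Kho91]{Kho}
A.G. Khovanskii.
\newblock {\em Fewnomials}.
\newblock American Mathematical Society, 1991.

\bibitem[Kou76]{Kou}
A.G. Kouchnirenko.
\newblock Poly\`edres de Newton et nombres de Milnor.
\newblock {\em Invent. Math.}, 32:1--31, 1976.

\bibitem[Koz18]{Koz}
K.~Kozhasov.
\newblock On fully real eigenconfigurations of tensors.
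\newblock {\em SIAM J. Appl. Algebra Geom.}, 2:339--347, 2018.

\bibitem[KW60]{KW}
J.~Kiefer and J.~Wolfowitz.
\newblock The equivalence of two extremum problems.
\newblock {\em Canad. J. Math.}, 12:363--366, 1960.

\bibitem[LZBL20]{LZBL}
J.~Lindberg, A.~Zachariah, N.~Boston, and B.C. Lesieutre.
\newblock The distribution of the number of real solutions to the power flow equations.
\newblock 2020. arXiv:2010.03069.

\bibitem[MNMH16]{MNMH}
D.K. Molzahn, M.~Niemerg, D.~Mehta, and J.D. Hauenstein.
\newblock Investigating the maximum number of real solutions to the power flow equations: analysis
of lossless four-bus systems.
\newblock 2016. arXiv:1603.05908.

\bibitem[Nic10]{Nic}
L.I. Nicolaescu.
\newblock Critical sets of random smooth functions on products of spheres.
\newblock 2010. arXiv:1008.5085.

\bibitem[Sch14]{Sch}
R.~Schneider.
\newblock {\em Convex Bodies: The Brunn--Minkowski Theory}.
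\newblock Cambridge University Press, second edition, 2014.

\bibitem[SS93]{SS}
M.~Shub and S.~Smale.
\newblock Complexity of Bezout's theorem II: volumes and probabilities.
\newblock In {\em Computational Algebraic Geometry}, pages 267--285. Birkh\"auser, 1993.

\bibitem[Sza76]{Sza}
S.J. Szarek.
\newblock On the best constants in the Khinchin inequality.
\newblock {\em Studia Math.}, 58:197--208, 1976.

\end{thebibliography}

\end{document}
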